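# The Three-Angle Law: Sharp Stability Thresholds for DGA-Muon under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

DGA-Muon multiplies the polar factor of the momentum by a diagonal matrix that is computed from raw gradients and clipped to a ratio $\rho$. We ask how large $\rho$ can be before a minimizer stops attracting the iterates. We assume exact orthogonalization, fixed momentum, polynomially decaying step sizes, additive symmetric noise with a regular density, and a second-moment decay rate sufficiently close to one. Let $\Gamma(x)=4x/(1+x)^2$. Under one-sided Gaussian noise of anisotropy at most $\nu$, a minimizer whose Hessian has condition number at most $\kappa$ is locally attracting if
$$\Gamma(\min\{\rho,\nu\})+\Gamma(\nu)+\Gamma(\kappa)>1.$$
If the sum is below one, there is a quadratic instance, in sufficiently large dimension, on which convergence has probability zero. We also prove two global results. On strongly convex losses, $\Gamma(\rho)+\Gamma(\kappa)>1$ gives almost sure convergence for every noise law in our class, and this threshold is sharp for every shape with both sides at least five. On smooth nonconvex losses, $\Gamma(\rho)+\Gamma(\nu)>1$ drives the gradient to zero along a subsequence, for one-sided Gaussian noise and sufficiently elongated matrices. Finally, we give tall least-squares problems on which geometry-aligned scaling fails almost surely while the misaligned scaling converges.

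## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum. NorMuon (Li et al., 2025) rescales the rows of this factor, at a worst-case cost in complexity determined by Zhang and Lin (2026). Zhang and Yu (2026) showed that NorMuon's scaling reduces to a scalar on square and wide matrices when orthogonalization is exact. Their alternative, DGA-Muon, takes its scaling from raw gradients, applies it along the shorter side of the matrix, and clips it to between $c$ and $d$ times its median. Their convergence bound contains a noise floor, which they expect a decaying step size to remove. The ratio $\rho=d/c$ is left as a tuning parameter.

With fixed momentum, the shape of the noise matters. Do, Dereich and Jentzen (2026) proved that Muon can fail on a scalar quadratic when the noise is skewed. Under symmetric noise, broad classes of nonlinear gradient methods converge (Jakovetić et al., 2022). Xie (2026) and Chen et al. (2026) showed that isotropic Gaussian noise turns the mean Muon update into a gradient step to first order, and Xie defined the corresponding response operator for general Gaussian covariances. These works do not address the interaction between this response and a scaling applied afterwards.

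In this work, we ask how much adaptivity can follow orthogonalization when the noise is symmetric. Near a minimizer, the mean dynamics involve three positive definite operators: the scaling, the response of the polar map, and the Hessian. A product of two such operators has positive spectrum, but a product of three need not. We show that the worst-case boundary lies where the squared cosines of their Kantorovich angles sum to one, which we call the **three-angle law** (Theorem 1). Beyond this boundary, the minimizer is still an equilibrium of the mean dynamics, but it can be unstable, and shrinking the step sizes does not help.

Each of the two problem-dependent terms can be dropped in exchange for a global guarantee. Dropping the noise term gives the sharp threshold $(\sqrt\rho-1)(\sqrt\kappa-1)<2$ on strongly convex losses (Theorem 2). Dropping the curvature term gives a nonconvex guarantee for elongated matrices under one-sided Gaussian noise (Theorem 3). Neither guarantee has a noise floor, and neither requires the batch size to grow or the momentum coefficient to tend to one.

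Several tools are classical. The two-factor angle condition is due to Strang (1962); see also Gustafson (1968). Ballantine (1968) studied longer products of positive definite matrices, although we have not found the three-factor criterion of Lemma 3 in the literature. Positive stability is the usual local criterion for preconditioned stochastic methods (e.g., Massé and Ollivier, 2020), and Lyapunov functions of the gradient appear in Maddison et al. (2021). Our stochastic analysis follows the ODE method (Benaïm, 1999). Lemma 6 is a result of the type proved by Pemantle (1990) and Brandière and Duflo (1996). We prove it directly because our update is discontinuous and has memory.

## 2 Preliminaries: Muon and DGA-Muon

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\operatorname{cond}$ for the condition number. The function $\Gamma(x)=4x/(1+x)^2$ decreases on $[1,\infty)$ from $\Gamma(1)=1$ to zero. The letters $C$ and $\alpha$ denote positive constants that may change between lines.

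**Muon.** For $M\in\mathbb R^{m\times n}$ with thin SVD $U\Sigma V^\top$, let $\operatorname{Orth}(M)=UV^\top$. At matrices of full rank this is the gradient of $\|\cdot\|_*$. Muon moves along $-\operatorname{Orth}(M_t)$, where $M_t=\beta_1M_{t-1}+(1-\beta_1)G_t$ and $M_0=0$.

**DGA-Muon.** Fix $\beta_1\in[0,1)$, $\delta>0$ and $0<c\le1\le d$, and set $\rho=d/c$. For $r\in[0,\infty)^m$, let
$$D(r)=\operatorname{Diag}\big(\operatorname{clip}(s,\ c\operatorname{median}(s),\ d\operatorname{median}(s))\big),\qquad s_i=\frac1{r_i+\delta}.$$
With $v_0=0$, the *row rule* is
$$v_t=\beta_2v_{t-1}+(1-\beta_2)\operatorname{diag}(G_tG_t^\top),\qquad F_t=D\Big(\sqrt{v_t/(1-\beta_2^t)}\Big)\operatorname{Orth}(M_t),$$
$$W_{t+1}=W_t-\eta_tF_t.$$
DGA-Muon applies the row rule to $W$ if $m\le n$ and to $W^\top$ otherwise. We analyze the row rule, with no restriction on the shape unless one is stated.

Clipping keeps each entry in $[\min s,\max s]$, and it is monotone and positively homogeneous in $s$. Moreover, $(r_i'+\delta)/(r_i+\delta)\le1+|r-r'|/\delta$. Hence
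$$\operatorname{cond}D(r)\le\rho,\qquad \frac1{|r|+\delta}\le\|D(r)\|\le\frac1\delta,\qquad \|D(r)-D(r')\|\le\frac{|r-r'|}{\delta}\|D(r')\|.\tag{1}$$

**Assumptions.** The following hold throughout.

- **(A1)** The loss $f$ is $L$-smooth and bounded below.
- **(A2)** $G_t=\nabla f(W_t)+\xi_t$. The $\xi_t$ are i.i.d., have a finite fourth moment, and have an even, positive, $C^1$ density $p$ with $\int|\nabla p|<\infty$.
- **(A3)** $\eta_t=\eta t^{-a}$ with $\eta>0$ and $1/2<a<1$.

By *one-sided Gaussian noise of anisotropy at most $\nu$* we mean $\xi=BZ$, where $Z$ has independent standard normal entries, $B\succ0$ and $\operatorname{cond}B\le\nu$. Such noise satisfies (A2).

The phrase *for $\beta_2$ near one* means for every $\beta_2\in[\bar\beta,1)$. Here $\bar\beta$ may depend on the loss, the noise and $\beta_1,\delta,c,d$, but not on $\eta$, $a$ or $W_1$.

## 3 On the Origin of Instability in DGA-Muon

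In this section, we compute the mean update and determine when its linearization is stable. The constants in this section do not depend on $\beta_2$.

### 3.1 The Mean Update

Freeze the true gradient at $g$, and let $\xi^0,\xi^1,\dots$ be independent copies of the noise. With subscripts denoting rows and $w_k=(1-\beta_2)\beta_2^k$, define
$$\bar\xi=(1-\beta_1)\sum_{k\ge0}\beta_1^k\xi^k,\qquad r_i(g)^2=\sum_{k\ge0}w_k|g_i+\xi_i^k|^2,\qquad h(g)=\mathbb E\big[D(r(g))\operatorname{Orth}(g+\bar\xi)\big].$$
We compare the mean update $h$ with the following quantities:
$$\Phi(g)=\mathbb E\|g+\bar\xi\|_*-\mathbb E\|\bar\xi\|_*,\qquad u(g)=\nabla\Phi(g)=\mathbb E\operatorname{Orth}(g+\bar\xi),$$
$$\bar r_i(g)^2=|g_i|^2+\mathbb E|\xi_i^0|^2,\qquad D_g=D(\bar r(g)),\qquad \omega(g)=\min\{1,|g|\}.$$

**Lemma 1 (Polar Response).** *The function $\Phi$ is convex and $C^2$ with bounded Hessian, and $K=\nabla^2\Phi(0)$ is positive definite. Moreover,*
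$$\Phi(g)\ge\alpha\,\omega(g)|g|,\qquad \alpha\,\omega(g)\le|u(g)|\le C\omega(g).$$
*If $\xi=BZ$, then $K$ is left multiplication by $\sqrt{(1+\beta_1)/(1-\beta_1)}\,K_B$, where*
$$K_B=\tfrac1n\,\mathbb E\big[(BZZ^\top B)^{1/2}\big]B^{-2},\qquad \operatorname{cond}K_B\le\operatorname{cond}B.$$

*Proof.* The density $\bar p$ of $\bar\xi$ is a mixture of translates of a rescaling of $p$. It is therefore bounded below on the unit ball and has an integrable weak gradient. It is also even. Hence $u=\operatorname{Orth}*\,\bar p$ is odd, bounded and $C^1$ with bounded derivative.

Choose a nonzero, smooth, compactly supported, radially nonincreasing $\varphi$ with $0\le\varphi\le\bar p$. By symmetry and convexity,
$$\Phi(g)\ge\Psi(g):=\int\Big(\tfrac12\|x+g\|_*+\tfrac12\|x-g\|_*-\|x\|_*\Big)\varphi(x)\,dx.$$
The Hessian of $\Psi$ at zero is invariant under signed permutations of rows and of columns, so it is scalar. Its trace is $-\int\langle\operatorname{Orth}(x),\nabla\varphi(x)\rangle dx>0$. Thus $K\succ0$. The stated bounds follow from convexity and $\langle g,u(g)\rangle\ge\Phi(g)$.

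If $\xi=BZ$, then $\bar\xi$ has the law of $\tau BZ$ with $\tau^2=(1-\beta_1)/(1+\beta_1)$. Differentiating the Gaussian density and using right orthogonal invariance gives
$$Kg=\tau^{-1}\mathbb E\big[\operatorname{Orth}(BZ)\langle Z,B^{-1}g\rangle\big]=\frac1{n\tau}\mathbb E\big[\operatorname{Orth}(BZ)Z^\top\big]B^{-1}g=\tau^{-1}K_Bg.$$
Work in any orthonormal eigenbasis of $B$, with eigenvalues $b_i$. Changing the signs of rows shows that $K_B$ is diagonal, with entries
$$k_i=\frac{\partial_i\mathcal N(b)}{nb_i},\qquad \mathcal N(b)=\mathbb E\|\operatorname{Diag}(b)Z\|_*=\mathbb E\operatorname{tr}\big(Z^\top\operatorname{Diag}(b)^2Z\big)^{1/2}.\tag{2}$$
The function $\mathcal N$ is symmetric, convex in $b$, and concave in $(b_i^2)_i$. For $b_i\ge b_j$ this gives $\partial_i\mathcal N\ge\partial_j\mathcal N$ and $\partial_i\mathcal N/b_i\le\partial_j\mathcal N/b_j$. Hence $1\le k_j/k_i\le b_i/b_j$. ∎

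**Lemma 2 (Factorization of the Mean Update).** *For every $\epsilon>0$ there is a ball around zero such that, for $\beta_2$ near one:*

1. *$h(0)=0$, and $h-D_0K$ is $\epsilon$-Lipschitz on this ball;*
2. *$|h(g)-D_gu(g)|\le\epsilon\|D_g\|\,\omega(g)$ for all $g$.*

*Proof.* Symmetry gives $h(0)=0$. Since $\operatorname{Var}(r_i(g)^2)\le C(1-\beta_2)(1+|g_i|^2)$, we have
$$\mathbb E|r_i(g)-\bar r_i(g)|\le\frac{\operatorname{Var}(r_i(g)^2)^{1/2}}{\bar r_i(g)}\le C\sqrt{1-\beta_2}$$
uniformly in $g$. By (1),
$$|h(g)-D_gu(g)|\le C\sqrt{1-\beta_2}\,\|D_g\|.\tag{3}$$

Next, write
$$h(g)-D_0u(g)=\mathbb E[(D(r(g))-D_0)\operatorname{Orth}(g+\bar\xi)]$$
and substitute $y=\xi^0+g/(1-\beta_1)$. The polar factor no longer depends on $g$. The remaining dependence is through $p(y-g/(1-\beta_1))$ and $D(r)$, and it is absolutely continuous on segments. Differentiate along a segment and undo the substitution. The Lipschitz constant of $h-D_0u$ on a ball is then at most the supremum over that ball of
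$$C\int|\nabla p(x)|\,\mathbb E\big[\|D(r(g))-D_0\|\ \big|\ \xi^0=x\big]dx+C\sum_i\mathbb E\frac{|\zeta_i|}{r_i(g)},$$
where
$$\zeta=\sum_{k\ge1}w_k(g+\xi^k)-\frac{\beta_1w_0}{1-\beta_1}(g+\xi^0).$$
The ratios $|\zeta_i|/r_i(g)$ are bounded, by Cauchy–Schwarz. As $(g,\beta_2)\to(0,1)$, we have $\zeta\to0$ and $r_i(g)\to\bar r_i(0)>0$ in probability, also conditionally on $\xi^0=x$. Both terms therefore tend to zero by dominated convergence.

Since $u$ is $C^1$, this proves part 1. Since $\|D_g-D_0\|\le C|g|$, it also proves part 2 on a small ball. Outside that ball, part 2 follows from (3). ∎

At a minimizer with Hessian $H$, the mean dynamics are therefore approximated by $\dot x=-Ax$, where
$$A=D_0KH.$$

### 3.2 Products of Positive Definite Factors

The Kantorovich inequality states that
$$(x^*Px)^2\ge\Gamma(\operatorname{cond}P)\,|x|^2|Px|^2$$
for $P\succ0$ and complex $x$. Thus $P$ turns a real vector by at most $\arccos\sqrt{\Gamma(\operatorname{cond}P)}$. Suppose that $\operatorname{cond}P\le\kappa_1$, $\operatorname{cond}Q\le\kappa_2$ and $\Gamma(\kappa_1)+\Gamma(\kappa_2)>1$. Then the two angles sum to less than $\pi/2$, so
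$$\langle Px,Qx\rangle\ge\alpha|Px||Qx|,\qquad\alpha=\alpha(\kappa_1,\kappa_2)>0.\tag{4}$$
This condition is Strang's, and is equivalent to $(\sqrt{\kappa_1}-1)(\sqrt{\kappa_2}-1)<2$. We need its counterpart for three factors.

**Lemma 3 (Three-Factor Criterion).** *Let $\kappa_1,\kappa_2,\kappa_3\ge1$.*

1. *If $\sum_i\Gamma(\kappa_i)>1$, $P_i\succ0$ and $\operatorname{cond}P_i\le\kappa_i$, then every eigenvalue of $P_1P_2P_3$ has positive real part.*
2. *If $\sum_i\Gamma(\kappa_i)<1$, there are real $2\times2$ matrices $P_i\succ0$, with $\operatorname{cond}P_i=\kappa_i$ and $P_1=\operatorname{Diag}(1,\kappa_1)$, such that both eigenvalues of $P_1P_2P_3$ have negative real part.*

*Proof.* Let $P_1P_2P_3x_1=\lambda x_1$. Set $x_2=P_3x_1$ and $x_3=P_2x_2$, so that $P_1x_3=\lambda x_1$. Write $\gamma_{ij}=x_i^*x_j/(|x_i||x_j|)$. Then $\gamma_{12}$ and $\gamma_{23}$ are positive, and $\gamma_{31}$ is a positive multiple of $1/\lambda$. The Kantorovich inequality and the nonnegativity of the Gram determinant give
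$$\sum_i\Gamma(\kappa_i)\le|\gamma_{12}|^2+|\gamma_{23}|^2+|\gamma_{31}|^2\le1+2\operatorname{Re}(\gamma_{12}\gamma_{23}\gamma_{31}).$$
This proves part 1.

For part 2, put $t_i=(\kappa_i-1)/(\kappa_i+1)$, so that $t_i^2=1-\Gamma(\kappa_i)$. Since $\sum t_i^2>2$ and $t_i<1$, these numbers are the sides of a triangle. Choose $z_i\in\mathbb R^2$ with $|z_i|=t_i$ and $\sum z_i=0$, and let
$$P_i=I+\begin{pmatrix}z_{i1}&z_{i2}\\z_{i2}&-z_{i1}\end{pmatrix}.$$
Then $\operatorname{cond}P_i=\kappa_i$ and
$$\operatorname{tr}(P_1P_2P_3)=2+2\sum_{i<j}\langle z_i,z_j\rangle=2-\sum_it_i^2<0.$$
The determinant is positive, so both eigenvalues have negative real part. A common rotation and a rescaling put $P_1$ in the stated form. ∎

### 3.3 Unstable Instances

In DGA-Muon, the factors $D_0$ and $K$ cannot be chosen independently, because the same noise determines both. We now show that the extremal configuration can still be realized. Call $A$ *hyperbolically unstable* if it has an eigenvalue with negative real part and none on the imaginary axis. Set $\bar\rho=\min\{\rho,\nu\}$.

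**Lemma 4 (Realization).** *In each case below there are $m\times m$ matrices $H,B\succ0$, independent of $\beta_1$ and with $\operatorname{cond}H=\kappa$, such that $A$ is hyperbolically unstable for $f(W)=\frac12\operatorname{tr}(W^\top HW)$ and $\xi=BZ$.*

1. *$\Gamma(\bar\rho)+\Gamma(\nu)+\Gamma(\kappa)<1$, $m$ is odd and sufficiently large, and $n$ is sufficiently large given $m$. In this case $\operatorname{cond}B=\nu$.*
2. *$\Gamma(\rho)+\Gamma(\kappa)<1$ and $5\le m\le n$.*

*Proof.* In both cases we choose a plane $\mathcal U\subset\mathbb R^m$ invariant under $D_0$, $B$ and $H$, and hence under $K_B$. On $\mathcal U^\perp$ we take $H=I$. There $D_0$ and $K_B$ are positive definite, so their product has positive eigenvalues. On $\mathcal U$ we give $H$ the eigenvalues $1$ and $\kappa$. It remains to make the trace of $D_0K_BH$ on $\mathcal U$ negative.

*Case 1.* Split the $m=2k+1$ rows into a first group of $k$, a middle row, and a last group of $k$. Let $\mathcal U$ be spanned by the normalized indicator vectors of the two groups, and put $d'=\min\{d,\bar\rho\}$.

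Let $B$ act as $\bar\rho$ on zero-sum vectors supported in the first group, as $d'$ on the middle coordinate, and as $1$ on zero-sum vectors supported in the last group. Apply Lemma 3 to $(\bar\rho,\nu,\kappa)$. On $\mathcal U$, take $H\propto P_3$ and $B\propto P_2^{-1}$, scaling $B$ to have eigenvalues $1$ and $\nu$.

The quantity $\bar r_i(0)^2/n=(B^2)_{ii}$ is constant on each of the three parts, with values $(\bar\rho^2,d'^2,1)+O(1/k)$. Let $n\to\infty$ and then $k\to\infty$. The raw factors become proportional to $(d'/\bar\rho,\,1,\,d')$. Clipping leaves these values unchanged, because $c\le d'/\bar\rho\le1\le d'\le d$. By continuity, $D_0|_{\mathcal U}$ converges to $P_1$ up to scale.

For fixed $k$, the law of large numbers gives $\sqrt nK_B\to B^{-1}$. The trace is therefore negative for large $k$ and then large $n$.

*Case 2.* Let $\mathcal U$ be spanned by $e_1-e_2$ and $e_{m-1}-e_m$. Give $B$ the eigenvalue $\Lambda^2$ on $e_1+e_2$, the eigenvalue $\Lambda$ on $e_3,\dots,e_{m-2}$, and the eigenvalue $1$ on $e_{m-1}+e_m$. On $\mathcal U$, give it the eigenvalues $1$ and $\epsilon\in(0,1)$.

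For large $\Lambda$, regardless of $B|_{\mathcal U}$, the middle rows determine the median and the other four rows are clipped. Thus
$$D_0\propto\operatorname{Diag}(c,c,1,\dots,1,d,d).$$

In (2) we have
$$\partial_i\mathcal N=\mathbb E\langle\operatorname{Orth}(BZ)_i,Z_i\rangle=b_i^{-1}\mathbb E\big[(BZZ^\top B)^{1/2}\big]_{ii}.$$
This is at most $\sqrt n$. For the smallest $b_i$ it is at least $\mathbb E\sigma_{\min}(Z)>0$. Hence $\nu'=\operatorname{cond}(K_B|_{\mathcal U})\ge\alpha/\epsilon$, and $\nu'$ does not depend on the eigenvectors of $B|_{\mathcal U}$.

Choose $\epsilon$ so that $\Gamma(\rho)+\Gamma(\nu')+\Gamma(\kappa)<1$. Then orient $B|_{\mathcal U}$ and $H|_{\mathcal U}$ so that $K_B|_{\mathcal U}\propto P_2$ and $H|_{\mathcal U}\propto P_3$, with $P_2,P_3$ from Lemma 3. ∎

**Summary.** Noise turns orthogonalization into a positive definite preconditioner. Scaling afterwards adds a second one, and the two together can make a minimizer unstable for the linearized mean dynamics.

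## 4 Theoretical Analysis

We now pass from the mean dynamics to the algorithm itself. Constants in the stochastic error bounds may depend on $\beta_2$. The tolerances required of Lemma 2 do not.

### 4.1 Averaging

Let $g_t=\nabla f(W_t)$, and let $\mathbb E_s$ denote expectation given $\mathcal F_s=\sigma(\xi_1,\dots,\xi_s)$. Since $F_t$ is bounded, $|g_{t+1}-g_t|\le C\eta_t$. Fix $\theta$ with $\max\{\beta_1,\sqrt{\beta_2}\}<\theta<1$, and set
$$N_s=1+\sum_{i=1}^s\theta^{s-i}|\xi_i|.$$

**Lemma 5 (Averaging Error Bound).** *The map $h$ is bounded and Lipschitz. For all $s\ge0$ and $\ell\ge1$,*
$$\mathbb E_s\max_{j\le\ell}\Big|\sum_{t=s+1}^{s+j}\eta_t\big(F_t-h(g_t)\big)\Big|\le CN_s\Big(\eta_{s+1}\sqrt\ell+\eta_{s+1}^2\,\ell\log^2(2\ell)\Big).$$
*The constant is uniform over bounded $\eta$ and $|g_1|$. The bound also holds when $G_t=g_t+\xi_t$ for any predictable sequence $g_t$ whose increments are bounded up to $g_{s+1}$ and are $O(\eta_{s+1})$ from $g_{s+1}$ to $g_{s+\ell}$.*

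*Proof.* Translating the noise by $x$ changes its law by at most $|x|\int|\nabla p|$ in total variation. Let $X$ be a matrix depending only on $(\xi^k)_{k\ge1}$. Replacing $\xi^0$ by $\xi^0+X/(1-\beta_1)$ adds $X$ to $\bar\xi$ and moves $r(g)$ by at most $C|X|$. Hence, for any nonnegative random vector $r'$,
$$\big|\mathbb E[D(r')\operatorname{Orth}(g+\bar\xi+X)]-h(g)\big|\le C\,\mathbb E\big(|X|+|r'-r(g)|\big).\tag{5}$$
Taking $X=g'-g$ and $r'=r(g')$ shows that $h$ is Lipschitz.

We next show that, for $t=s+k$ with $k\ge1$,
$$|\mathbb E_sF_t-h(g_{s+1})|\le C\big(\theta^kN_s+k^2\eta_{s+1}\big).\tag{6}$$
Condition on $\mathcal F_s$. Couple $G_{s+1},\dots,G_t$, one at a time, with independent copies of $g_{s+1}+\xi$. The coupling fails with probability at most $Ck^2\eta_{s+1}$.

After this replacement, two differences from the frozen model remain.

- Each earlier gradient $G_i$ differs from $g_{s+1}+\xi^{t-i}$ by at most $C(s+1-i)+|\xi_i|+|\xi^{t-i}|$, where $G_i=\xi_i=0$ for $i\le0$. This difference enters the momentum with weight at most $\beta_1^{t-i}$, and enters $r$ with weight at most $\beta_2^{(t-i)/2}$.
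- Bias correction changes $r$ by at most $C\beta_2^t(t+N_s)$ in conditional mean.

Summing these contributions and applying (5) proves (6).

Now take $k=\lceil\log(2\ell)/\log(1/\theta)\rceil$. The first $k$ terms of the sum contribute at most $C\eta_{s+1}\sqrt\ell$. For the others, write
$$F_t-h(g_t)=\sum_{j=0}^{k-1}\big(\mathbb E_{t-j}F_t-\mathbb E_{t-j-1}F_t\big)+\big(\mathbb E_{t-k}F_t-h(g_t)\big).$$
For fixed $j$, the $j$-th summands are martingale differences in $t$. By (6) and the bound $\mathbb E_sN_{s'}^2\le CN_s^2$ for $s'\ge s$, their conditional $L^2$ norms are at most $C(\theta^jN_s+k^2\eta_{s+1})$. Doob's inequality bounds their total contribution by $C\eta_{s+1}\sqrt\ell\,(N_s+k^3\eta_{s+1})$.

By (6), the last term contributes at most $C\eta_{s+1}(N_s+\ell k^2\eta_{s+1})$. Since $k^3\le C\sqrt\ell$, the claim follows. ∎

Apply Lemma 5 on dyadic blocks. Since $a>1/2$, the tails $R_t=\sum_{i\ge t}\eta_i(F_i-h(g_i))$ exist and tend to zero almost surely. Also, $\mathbb E\sup_t|R_t|\le C\eta$ for $\eta\le1$. The corrected iterates $Y_t=W_t-R_t$ satisfy
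$$Y_{t+1}=Y_t-\eta_th(g_t),\qquad g_t=\nabla f(Y_t+R_t).\tag{7}$$

### 4.2 The Three-Angle Law

Call a minimizer $W^\star$ *attracting* if it has a neighborhood such that, for every $W_1$ in it, $\mathbb P(W_t\to W^\star)\to1$ as $\eta\to0$. Call it *unstable* if there is $r_*>0$ such that $\limsup_t|W_t-W^\star|\ge r_*$ almost surely, for all $W_1$, $\eta$ and $a$.

**Lemma 6 (Attraction and Escape).** *Let $\nabla f(W^\star)=0$, and suppose that $H=\nabla^2f(W^\star)$ exists and is positive definite.*

1. *If all eigenvalues of $A$ have positive real part, then $W^\star$ is attracting for $\beta_2$ near one.*
2. *If $f$ is quadratic, the noise is Gaussian, and $A$ is hyperbolically unstable, then $W^\star$ is unstable for $\beta_2$ near one.*

*Proof.* Take $W^\star=0$. For part 1, choose $P\succ0$ with $PA+A^\top P=2I$, and let $V(x)=\langle x,Px\rangle$. By Lemma 2 and (7), whenever $Y_t$ lies in a fixed small ball,
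$$V(Y_{t+1})-V(Y_t)\le-\eta_t\big(|Y_t|^2-C|R_t|-C\eta_t\big).$$
If $|W_1|$, $\eta$ and $\sup_t|R_t|$ are small, then $Y_t$ never leaves this ball. Since $R_t\to0$ and $\sum\eta_t=\infty$, it converges to zero. The required bound on $\sup_t|R_t|$ holds with probability $1-O(\eta)$.

For part 2, split $x=x^++x^-$ along the expanding and contracting subspaces of $e^{-tA}$. Choose $T$ so that $J=e^{-TA}$ satisfies $|Jx^+|\ge8|x^+|$ and $|Jx^-|\le|x^-|/4$. Let $\phi$ be the time-$T$ map of $\dot x=-h(Hx)$. By Lemma 2 and Gronwall's inequality, $\phi-J$ is $\epsilon$-Lipschitz on a ball of radius $2r_*$, with $\epsilon$ as small as we wish.

Let $s_0=0$, and let $s_{j+1}$ be the first index with $\sum_{t=s_j+1}^{s_{j+1}}\eta_t\ge T$. Put $X_j=W_{s_j+1}$ and $\gamma_j=\sqrt{\eta_{s_j+1}}$. Since $a<1$, block $j$ has length $O(\gamma_j^{-2})$ and $\gamma_{j+1}/\gamma_j\to1$. Lemma 5 and Gronwall's inequality give
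$$X_{j+1}=\phi(X_j)+e_j,\qquad\mathbb E_{s_j}|e_j|\le CN_{s_j}\gamma_j.$$
Set $z_j=|X_j^+|-|X_j^-|$. If $|X_j|\le r_*$ and $\epsilon$ is small, then
$$z_{j+1}\ge2|X_j^+|-\tfrac12|X_j^-|-C|e_j|\ge\max\{2z_j,\ z_j/2\}-C|e_j|.\tag{8}$$

Let $\Omega_j$ be the event that $|X_i|\le r_*$ for all $i\ge j$. We show that $\mathbb P(\Omega_j\mid\mathcal F_{s_j})\le1-\alpha$ for a deterministic $\alpha>0$ independent of $j$. These events increase with $j$, so Lévy's zero–one law then shows that each has probability zero.

*Step 1: reaching the noise scale.* Condition on $\mathcal F_{s_j}$. Let $y_i$ be the expectation of $\max\{-z_i,0\}$ on the event that $X_j,\dots,X_i$ all lie in the ball of radius $r_*$. By (8),
$$y_{i+1}\le y_i/2+C\gamma_i\,\mathbb E_{s_j}N_{s_i}.$$
Thus $\limsup_i\mathbb E_{s_j}N_{s_i}$ and $\limsup_iy_i/\gamma_i$ are bounded by deterministic constants. By Markov's inequality there is a deterministic $\Lambda$ with the following property. For all large $i$, with conditional probability at least $1/2$, either the ball has already been left or
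$$z_i\ge-\Lambda\gamma_i\quad\text{and}\quad N_{s_i}\le\Lambda.$$

*Step 2: a change of measure.* Condition on $\mathcal F_{s_i}$ in the second case, with $|X_i|\le r_*$. Choose $x^\circ$ in the expanding subspace with $|x^\circ|=\Lambda'\gamma_i$, where $\Lambda'$ is fixed below and $i$ is large enough that $|x^\circ|\le r_*$. Choose its sign so that $\langle JX_i^+,(I-J)x^\circ\rangle\ge0$.

Let $\mathbb P'$ be the law under which the noise in block $i$ has mean $-Hx^\circ$. The noise is Gaussian and the block has length $O(\gamma_i^{-2})$, so $\mathbb E(d\mathbb P'/d\mathbb P)^2\le e^{C\Lambda'^2}$.

Under $\mathbb P'$, block $i$ runs on the quadratic centered at $x^\circ$. By the last sentence of Lemma 5,
$$X_{i+1}=x^\circ+\phi(X_i-x^\circ)+e_i,\qquad \mathbb E'|e_l|\le C\Lambda\gamma_i\quad(l\ge i),$$
where this equation redefines $e_i$ and $C$ does not depend on $\Lambda'$. The choice of sign gives
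$$|JX_i^++(I-J)x^\circ|\ge4|X_i^+|+\tfrac72|x^\circ|.$$
Hence $z_{i+1}\ge z_i/2+\Lambda'\gamma_i-C|e_i|$. On $\Omega_j$, iterating (8) yields
$$2^{-k}z_{i+1+k}\ge(\Lambda'-\Lambda)\gamma_i-C\sum_{l\ge0}2^{-l}|e_{i+l}|\qquad\text{for all }k\ge0.$$

For large $\Lambda'$, the right side is positive with $\mathbb P'$-probability at least $1/2$. This is incompatible with $\Omega_j$, on which $z$ is bounded. By Cauchy–Schwarz, the complement of $\Omega_j$ has conditional $\mathbb P$-probability at least $e^{-C\Lambda'^2}/4$. Together with Step 1, this proves the claim. ∎

For $\xi=BZ$ with $\operatorname{cond}B\le\nu$, the identity $\bar r_i(0)^2=n(B^2)_{ii}$ gives $\operatorname{cond}D_0\le\min\{\rho,\nu\}$. Lemma 1 gives $\operatorname{cond}K\le\nu$. Combining Lemmas 3, 4 and 6, we obtain our first theorem.

**Theorem 1 (Three-Angle Law).** *Assume (A1)–(A3), let $\nu,\kappa\ge1$, and set*
$$\mathcal S=\Gamma(\min\{\rho,\nu\})+\Gamma(\nu)+\Gamma(\kappa).$$

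1. *Suppose $\mathcal S>1$, and let the noise be one-sided Gaussian of anisotropy at most $\nu$. For every shape, each local minimizer with positive definite Hessian of condition number at most $\kappa$ is attracting for $\beta_2$ near one.*
2. *Suppose $\mathcal S<1$. For every sufficiently large odd $m$, and every $n$ sufficiently large given $m$, there are such a noise law and a quadratic of condition number $\kappa$ whose minimizer is unstable for $\beta_2$ near one.*

For example, $\Gamma(3+2\sqrt2)=1/2$. If $\nu\le3+2\sqrt2$, every nondegenerate minimizer is therefore attracting, whatever the clipping ratio. If $\rho\ge\nu=\kappa$, the transition occurs at $\kappa=5+2\sqrt6\approx9.90$.

### 4.3 Global Convergence under Arbitrary Symmetric Noise

We next allow any noise satisfying (A2). The loss need not decrease along the mean dynamics, so we use $\Phi(\nabla f)$ as a Lyapunov function.

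**Theorem 2 (Sharp Clipping Threshold).** *Assume (A1)–(A3).*

1. *Let $f$ be $\mu$-strongly convex, with $\kappa=L/\mu$ and minimizer $W^\star$. Suppose that $(\sqrt\rho-1)(\sqrt\kappa-1)<2$, or that $f$ is a sum of functions of the individual rows. Then, for $\beta_2$ near one, $W_t\to W^\star$ almost surely from every initial point.*
2. *Suppose $(\sqrt\rho-1)(\sqrt\kappa-1)>2$ and $5\le m\le n$. There are a loss $f(W)=\frac12\operatorname{tr}(W^\top HW)$ with $\operatorname{cond}H=\kappa$ and one-sided Gaussian noise such that, for $\beta_2$ near one and every initial point,*
$$\liminf_{t\to\infty}|\nabla f(W_t)|>0\quad\text{almost surely.}$$

*Proof of part 1.* Let $V=\Phi\circ\nabla f$. By Lemma 1, $V$ is coercive and positive away from $W^\star$. By (7),
$$\nabla f(Y_{t+1})-\nabla f(Y_t)=-\eta_tH_th(g_t)$$
for a symmetric operator with $\mu I\preceq H_t\preceq LI$. For $C^2$ losses this is an averaged Hessian, and the general case follows by mollification and compactness.

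Under the first hypothesis, (4) gives
$$\langle H_tx,D_gx\rangle\ge\alpha\|D_g\||x|^2.$$
Under the second, $H_t$ can be taken block diagonal over rows, and the same inequality holds with $\alpha=\mu/\rho$. Now use Lemmas 1 and 2, the Lipschitz continuity of $u$, and $|h(g)|\le C\|D_g\|$. We obtain
$$V(Y_{t+1})-V(Y_t)\le-\eta_t\|D_{g_t}\|\big(\alpha\,\omega(g_t)^2-C|R_t|-C\eta_t\big).\tag{9}$$

Fix $\epsilon>0$. For large $t$, the value $V(Y_t)$ decreases whenever it exceeds $\epsilon$. The steps tend to zero, so the iterates are bounded and $\|D_{g_t}\|$ is bounded below. Since $\sum\eta_t=\infty$, the value eventually falls below $\epsilon$ and thereafter stays below $2\epsilon$. Hence $W_t\to W^\star$.

*Proof of part 2.* Take the instance from Case 2 of Lemma 4. By Lemma 6, $\limsup_t|W_t|\ge r_*$. We must exclude returns to zero.

The iterates are bounded. Indeed, the alignment bound in Lemma 1 of Zhang and Yu (2026) gives
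$$\langle M,D_g\operatorname{Orth}M\rangle=\operatorname{tr}\big(D_g(MM^\top)^{1/2}\big)\ge\|D_g\||M|/\rho.$$
With Lemma 2, this yields $\langle g,h(g)\rangle\ge\|D_g\|(|g|/\rho-C)$. By (7), $f(Y_t)$ eventually decreases whenever it exceeds a fixed level.

We use a standard consequence of (7) for bounded iterates and a Lipschitz vector field (Benaïm, 1999). With time measured by $\sum\eta_t$, the iterates follow the flow of $\dot W=-h(HW)$ with vanishing error on windows of any fixed length. Their compact limit set $\mathcal L$ is invariant under this flow in both time directions.

Let $\Pi$ exchange rows $1,2$ and rows $m-1,m$. It commutes with $B$ and $H$, and hence with the flow. Its fixed space $\mathcal V$ is the contracting subspace, and $x-\Pi x=2x^+$. We need two facts.

- *An orbit that stays in the ball of radius $r_*$ for all positive times lies in $\mathcal V$.* In this ball, $|\phi(x)-\Pi\phi(x)|=|\phi(x)-\phi(\Pi x)|\ge7|x-\Pi x|$, which forces $x=\Pi x$.
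- *No nonzero orbit in $\mathcal V$ is bounded in backward time.* On $\mathcal V$ we have $H=I$, so $\frac{d}{dt}\Phi(W)\le-\alpha\|D_W\|\omega(W)^2$. Along a bounded backward orbit, $\Phi$ would therefore grow without bound.

Suppose $0\in\mathcal L$. Take times at which $W_t\to0$, and for each take the last earlier time at which $|W_t|\ge r_*/2$. Along a subsequence, these earlier iterates converge to some $w\in\mathcal L$ with $|w|=r_*/2$.

The elapsed flow times diverge, because the flow cannot reach zero in finite time. The forward orbit of $w$ therefore stays in the ball, so $w\in\mathcal V$. Its backward orbit lies in the compact set $\mathcal L$, which is a contradiction. ∎

Zhang and Yu report lower and upper clips of $0.001$ and $20$. Taken as $c$ and $d$, these give $\rho=2\times10^4$, and part 2 applies already at $\kappa=1.03$. The noise in that instance is highly anisotropic, as Theorem 1 requires.

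**Remark: The Alignment Reversal.** Transpose the instance in part 2, with $n>m$. The weight matrix is now tall, and the loss is $\frac12\operatorname{tr}(WHW^\top)$. This is the excess risk of a linear layer whose inputs have second moment $H$. For $\beta_2$ near one, DGA-Muon scales the columns, preserves their orthogonality, and fails almost surely. The loss is separable over rows, so by part 1 the same algorithm with *row* scaling converges almost surely, under the same noise and clipping. In this example, stability comes from commuting with the Hessian, and preserving orthogonality does not provide it.

### 4.4 Global Convergence under Arbitrary Curvature

We finally remove the curvature term. This requires the mean update to be a descent direction at every gradient, including those far outside the linear regime.

**Lemma 7 (Mean Descent).** *Let $\Gamma(\rho)+\Gamma(\nu)>1$. There is $n_0=n_0(m,\rho,\nu)$ with the following property. For $n\ge n_0$ and any one-sided Gaussian noise of anisotropy at most $\nu$, there is $\alpha>0$ such that*
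$$\langle g,Du(g)\rangle\ge\alpha\|D\|\,\omega(g)|g|$$
*for all $g$ and all $m\times m$ matrices $D\succ0$ with $\operatorname{cond}D\le\rho$.*

*Proof.* After rescaling $g$, we may assume that $\bar\xi=BZ/\sqrt n$ with $I\preceq B\preceq\nu I$. Put $S=gg^\top$ and $u_\infty(g)=(S+B^2)^{-1/2}g$. We first prove the inequality for $u_\infty$. For $\lambda,t\ge0$, define
$$P_\lambda=S-S(S+B^2+\lambda I)^{-1}S,\qquad Q_t=\frac1\pi\int_t^\infty(B^2+\lambda I)^{-1}\frac{d\lambda}{\sqrt\lambda}.$$
Then $P_0\succeq0$ and $P_\lambda'=S(S+B^2+\lambda I)^{-2}S\succeq0$. Also,
$$(S+B^2+\lambda I)^{-1}S=(B^2+\lambda I)^{-1}P_\lambda.$$
The formula $x^{-1/2}=\frac1\pi\int_0^\infty(x+\lambda)^{-1}\lambda^{-1/2}d\lambda$ and Fubini's theorem give
$$u_\infty(g)g^\top=Q_0P_0+\int_0^\infty Q_tP_t'\,dt.\tag{10}$$

An eigenvalue $b$ of $B$ corresponds to the eigenvalue $\frac2{\pi b}\arctan(b/\sqrt t)$ of $Q_t$. This decreases in $b$, while its product with $b$ is nondecreasing. Hence $\operatorname{cond}Q_t\le\nu$.

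By (4), $\langle Dx,Q_tx\rangle\ge\alpha\|D\|\langle x,Q_tx\rangle$. Thus $\operatorname{tr}(DQ_tP)\ge\alpha\|D\|\operatorname{tr}(Q_tP)$ for every $P\succeq0$. Applying this in (10), we obtain
$$\langle g,Du_\infty(g)\rangle\ge\alpha\|D\|\langle g,u_\infty(g)\rangle\ge\frac{\alpha\|D\||g|^2}{\sqrt{|g|^2+\nu^2}},$$
with $\alpha$ depending only on $\rho$ and $\nu$.

It remains to show that $|u(g)-u_\infty(g)|\le o(1)\,\omega(g)$ as $n\to\infty$, uniformly in $g$ and $B$. By right orthogonal invariance, take $g=(x,0)$ with $x\in\mathbb R^{m\times m}$. Split $\bar\xi=(y,y')$ in the same way, and put $B_n=(y'y'^\top)^{1/2}$. Then
$$u(g)=\big(\mathbb E\,\psi(x+y,B_n),\ 0\big),\qquad\psi(x,B)=(xx^\top+B^2)^{-1/2}x.$$
The map $\psi$ is the first block of the polar factor of $(x,B)$. It is bounded, smooth and odd in $x$. The derivative of the polar map at $M$ is $O(1/\sigma_{\min}(M))$, so that of $\psi$ is at most $C/\lambda_{\min}(B)$. Since $y\to0$ and $B_n-B\to0$ in probability, uniformly in $B$, the error is uniformly $o(1)$.

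For $|x|\le1$, the symmetry of $y$ and its independence from $B_n$ give
$$\mathbb E\,\psi(x+y,B_n)=\frac12\,\mathbb E\int_{-1}^1\partial_x\psi(y+sx,B_n)[x]\,ds.$$
The mean of the inverse Wishart distribution gives $\mathbb E\lambda_{\min}(B_n)^{-2}\le mn/(n-2m-1)$, so these derivatives are uniformly integrable. They are uniformly continuous on compact sets. The error is therefore $o(1)|x|$. ∎

Under the hypotheses of Lemma 7, smoothness, Lemma 2 and (7) give
$$f(Y_{t+1})-f(Y_t)\le-\eta_t\|D_{g_t}\|\big(\alpha\,\omega(g_t)|g_t|-C|R_t|-C\eta_t\big).$$
Suppose $\liminf_t|g_t|>0$. By (1), $\|D_{g_t}\||g_t|$ is then eventually bounded below. Hence $f(Y_t)\to-\infty$, contradicting (A1). If $f$ is strongly convex, the argument following (9) applies to $V=f-f(W^\star)$. We have proved the following.

**Theorem 3 (Curvature-Free Guarantee).** *Assume (A1)–(A3), with one-sided Gaussian noise of anisotropy at most $\nu$. Suppose that $(\sqrt\rho-1)(\sqrt\nu-1)<2$ and $n\ge n_0(m,\rho,\nu)$. Then, for $\beta_2$ near one and every initial point,*
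$$\liminf_{t\to\infty}|\nabla f(W_t)|=0\quad\text{almost surely.}$$
*If $f$ is strongly convex, with any condition number, then $W_t\to W^\star$ almost surely.*

When $\rho\le\nu$, the threshold for the last assertion cannot be improved uniformly in $m$. If $\Gamma(\rho)+\Gamma(\nu)<1$, then Theorem 1 with large $\kappa$ supplies an unstable quadratic.

The clipping ratio can therefore decide whether DGA-Muon converges at all. This is consistent with the bound of Zhang and Yu, which retains a noise term at fixed $\beta_1$ and assumes bounded stochastic gradients. Our lower bounds are worst-case statements, and we do not claim that the instability occurs in language-model training. The equality cases, a quantitative value of $\bar\beta$, approximate orthogonalization, and the removal of $n\ge n_0$ from Theorem 3 remain open.
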